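# Root-n estimating equations for nonlinear models with spatial dependence of any range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grouped generalized estimating equations (GEE) were proposed for spatial data as a way to lower the asymptotic variance under weak dependence. We show that grouping can make weak dependence unnecessary. The observations are sorted along a space-filling curve, and polynomial trends are removed within groups of neighbors. For count data with a multiplicative spatial error, this gives a $\sqrt n$-consistent estimator with asymptotically standard normal $t$-statistics. In the plane, groups of four suffice. The result is uniform over all configurations of locations and all isotropic correlation functions valid in every dimension, including long memory and common shocks. On a lattice, some fixed group size attains this rate uniformly whenever any estimator does. With nested groups we obtain the same rate for sample average partial effects in models of unknown functional form, and normal $t$-statistics for ratios of Probit coefficients.

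**Keywords:** generalized estimating equations; strong spatial dependence; uniform inference; count data; binary response data; average partial effects

## 1 Introduction

Discrete outcomes observed over space often depend on unobservables that vary at several scales at once. Investment in a city responds to conditions in the city, its province and its region. A single cross section says little about how far such dependence reaches, so one would like a method that does not need to know.

Lu, Wang and Wooldridge (2018) estimate count and binary response models by dividing the sample into small groups and using a working covariance matrix within each. Their theory builds on Conley (1999) and Jenish and Prucha (2012). It requires separated locations and near-epoch dependence with summable coefficients. Some of their simulations, however, use correlations that decay like the inverse of distance, which are not summable in the plane. With such correlations the variance of the pooled or grouped quasi-score can grow like $n^{3/2}$ (Section 4.3).

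Strong spatial dependence has mostly been studied in linear models. Müller and Watson (2024) and Conley and Kelly (2025) show that it produces spurious significance despite the usual corrections, and the former propose differencing transformations. Müller and Watson (2022) construct robust confidence intervals, given a bound on the average pairwise correlation. For time series, Robinson and Hidalgo (1997) recover the $\sqrt n$ rate under long memory by weighting. Druckenmiller and Hsiang (2018) apply the differencing estimator of Yatchew (1997) to spatial data. Gilbert, Ogburn and Datta (2025), Datta and Stein (2025) and Huang (2026) study consistency under infill sampling. They allow spatial confounding, which we do not, and the last two characterize estimability by a smoothness gap of $d/2$. To our knowledge, no earlier result gives $\sqrt n$ inference in a nonlinear model uniformly over the range of dependence and the locations.

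We obtain three groups of results. First, we bound the variance of any weighted sum by the polynomial moments of the weights within groups. The constant depends only on the dimension of space. Second, for the exponential mean model we give a GEE with fixed group size that has the $\sqrt n$ rate and valid standard errors. On a lattice, our condition on the regressors is also necessary. Third, we treat the Probit and other models in which the spatial error does not factor out. Here infinitely many functions of the regressors have to be balanced, on groups of increasing size.

Several ingredients are borrowed. The ordering is that of Morton (1966), and its random shift follows Arora (1998). Vanishing moments on nested groups appear in Harbrecht and Multerer (2022). The variance estimator is a cluster estimator as in Bester, Conley and Hansen (2011), and Andrews (2005) obtained mixed normal limits under common shocks. Our second estimator combines average derivatives (Powell, Stock and Stoker, 1989) with balancing weights (Hirshberg and Wager, 2021). Lemma 3 uses barycentric spanners (Awerbuch and Kleinberg, 2008) and the error feedback idea of sigma-delta quantization (Daubechies and DeVore, 2003).

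Section 2 describes the grouping and Section 3 the two estimators. Section 4 states the theorems, which are proved in Section 5.

## 2 Methodology

### 2.1 Notation and definition

We observe $(x_i,y_i)$ at nonrandom locations $s_i\in\mathbb R^d$, $i=1,\dots,n$. Locations may cluster or coincide. The vector $x_i\in\mathbb R^p$ contains no constant. We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order.

**Definition 1.** $\mathcal K$ is the set of correlation functions
$$K(s,t)=\int_{(0,\infty]}\exp(-|s-t|^2/\ell^2)\,\mu(d\ell),$$
where $\mu$ is any probability measure.

By Schoenberg (1938), these are the continuous isotropic correlation functions that are valid in every dimension. They include the Matérn, powered exponential and Cauchy families with all parameter values, and the common shock $K\equiv1$. The class is closed under products, mixtures and rescaling. We also write $K$ for the matrix $(K(s_i,s_j))$.

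Let $\xi$ be a centered Gaussian field with covariance $K\in\mathcal K$, and put $\xi_i=\xi(s_i)$. Let $\varepsilon_i$ be i.i.d. uniform variables, independent of $\xi$. The $L^r$ norm of a function $\psi(u)$ or $F(u,\varepsilon)$ refers to standard normal $u$ and uniform $\varepsilon$, and $\|\cdot\|$ is the $L^2$ norm.

*The locations, the regressors and $K$ may change arbitrarily with $n$,* subject to the stated assumptions. All limit statements are therefore uniform in them. The constants $C$ and $c_0>0$ depend neither on them nor on $n$.

### 2.2 Forming the groups

Translate and rescale the locations into $[0,1/2)^d$. Then add to all of them one vector $U$, drawn uniformly from $[0,1/2)^d$ independently of everything else.

Order the $2^d$ children of each dyadic cube lexicographically, and sort the observations accordingly, breaking ties by label. *The observations in any dyadic cube are then consecutive.*

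For $j=0,\dots,J=\lceil\log_2n\rceil$, cut the sorted list into runs of $2^j$ observations, the last possibly shorter. These are the *groups of level $j$*. Put $q=\lfloor d/2\rfloor+1$. Let $\mathcal P$ be the polynomials on $\mathbb R^d$ of degree below $q$, and let $\nu=\dim\mathcal P$. In the plane these are the linear trends, and $\nu=3$.

**Definition 2.** The imbalance of $c\in\mathbb R^n$ on a group $g$ and at level $j$ is
$$\iota_g(c)=\max\Big\{\sum_{i\in g}c_i\pi(s_i):\pi\in\mathcal P,\ \max_{i\in g}|\pi(s_i)|\le1\Big\},\qquad I_j(c)^2=\sum_{g\text{ of level }j}\iota_g(c)^2 .$$
We call $c$ *balanced* on $g$ if $\iota_g(c)=0$. For vector-valued weights, $I_j^2$ is summed over coordinates.

Clearly $\iota_g(c)\le\sum_{i\in g}|c_i|$, so $I_j(c)\le2^{j/2}|c|$.

### 2.3 The variance estimator

Choose $m=2^{j^*}$ with $n^\gamma\le m=o(n)$ for some fixed $\gamma>0$. The groups of level $j^*$ are called *batches* and denoted by $B$. For vectors $Z_i$, put
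$$Z_B=\sum_{i\in B}Z_i,\qquad \hat V(Z)=\frac1n\sum_BZ_BZ_B^\top .$$

## 3 Estimating nonlinear models with spatial error: two examples

### 3.1 Example 1. Count data

Suppose that $E(y_i\mid X,v)=v_i\exp(x_i^\top\beta)$. The spatial error $v_i$ absorbs the intercept. This covers the Poisson and Negative Binomial II models.

Fix a group size $L$, a power of two. For a group $g$ of that level, let $P_g$ be the orthogonal projection onto the vectors balanced on $g$. Let $X_g$ be the regressor matrix, $W_g$ a positive definite matrix, and $M_g=\operatorname{diag}(e^{x_i^\top b})_{i\in g}$. Take the working covariance
$$M_g\{W_g+\lambda(I-P_g)\}M_g,\qquad\lambda\to\infty,$$
which gives local trends infinite variance. The GEE quasi-score converges to
$$S(b)=\sum_ia_iy_ie^{-x_i^\top b},$$
where the $a_i^\top$ are the rows of $(P_gW_gP_g)^+X_g$. For $d=2$, $L=4$ and $W_g=I$, the $a_i$ are the residuals from regressing $x$ on a constant and the two coordinates within each group of four.

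The first step minimizes the convex function $\sum_iy_i\exp\{-(x_i-\bar x_{g(i)})^\top b\}$, where $\bar x_g$ is the group mean. Call the minimizer $\check\beta$. The second step takes $\hat\beta$ to be the root of $S$ nearest to $\check\beta$. Put
$$\hat Z_i=a_iy_ie^{-x_i^\top\hat\beta},\qquad \hat H=\frac1n\sum_i\hat Z_ix_i^\top,\qquad \widehat{AV}=\hat H^{-1}\hat V(\hat Z)\hat H^{-\top}.$$

### 3.2 Example 2. Binary response data and unknown functional form

Now let $E(y_i\mid X,\xi)=G(x_i,\xi_i)$ with $G$ unknown. The leading case is the Probit model
$$y_i=1\big[\beta_0+x_i^\top\beta+\sqrt\rho\,\xi_i+\sqrt{1-\rho}\,\Phi^{-1}(\varepsilon_i)>0\big],\qquad0\le\rho<1. \tag{1}$$

Choose a smooth function $\chi$ with compact support in $(0,1)^p$ and $\int\chi^2=1$. The weighted average partial effect over the sampled locations is
$$\tau_n=\frac1n\sum_i\tau(\xi_i),\qquad\tau(u)=\int\chi(x)^2\,\nabla_xG(x,u)\,dx .$$
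In (1), $\tau_n$ is a positive multiple of $\beta$.

Let $b_1,b_2,\dots$ be the real trigonometric orthonormal basis of $L^2([0,1]^p)$, ordered by size of frequency and set to zero outside the cube. For $\alpha_1,\dots,\alpha_n\in\mathbb R^p$ define
$$r_k=-2\int b_k\nabla\chi,\qquad c_{ik}=\alpha_ib_k(x_i)-r_k,\qquad c_k=(c_{ik})_{i\le n}.$$
Let $\hat\alpha$ minimize the strictly convex function
$$\Omega(\alpha)=\frac1n\sum_i|\alpha_i|^4+\frac1n\sum_{k=1}^nk^{-4}\sum_{j=0}^J2^{j/8}I_j(c_k)^2 .$$
This criterion does not involve the outcomes. The estimator is
$$\hat\tau=\frac1n\sum_ia_iy_i,\qquad a_i=\hat\alpha_i\chi(x_i).$$
A ratio $\theta=\beta_2/\beta_1$ is estimated by $\hat\theta=\hat\tau_2/\hat\tau_1$, with standard error
$$\widehat{se}=\frac1{n|\hat\tau_1|}\Big[\sum_B\Big\{\sum_{i\in B}(a_{i2}-\hat\theta a_{i1})y_i\Big\}^2\Big]^{1/2}.$$

## 4 Theorems

### 4.1 Consistency at the parametric rate

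**Theorem 1.** There is a constant $C_d$, depending only on $d$, such that for all locations, all shifts $U$, all $K\in\mathcal K$, $c\in\mathbb R^n$ and $\psi\in L^2$,
$$(c^\top Kc)^{1/2}\le C_d\sum_{j=0}^JI_j(c),\qquad\Big\|\sum_ic_i\psi(\xi_i)\Big\|\le C_d\|\psi\|\sum_{j=0}^JI_j(c).$$
In particular, $c^\top Kc\le6C_d^2L|c|^2$ if $c$ is balanced on every group of level $\log_2L$.

For the estimators we use the following assumptions.

**A.1)** In Example 1, the $x_i$ are nonrandom and bounded, and $L$ is fixed. The $W_g$ are nonrandom given $U$, with eigenvalues in $[c_0,C]$. With probability tending to one, $n^{-1}\sum_gX_g^\top P_gX_g\succeq c_0I$.

**Remark.** Random regressors are handled by conditioning. Suppose they are independent and bounded, with arbitrary means and $\operatorname{Var}(x_i)\succeq c_0I$. Then $EX_g^\top P_gX_g\succeq c_0\operatorname{tr}(P_g)I$, so the rank condition holds for every $L>\nu$ by the law of large numbers. Theorem 4 gives a criterion that needs no independence.

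**A.2)** $y_i\ge0$ and $y_ie^{-x_i^\top\beta}=v_i+e_i$, where $Evv^\top\preceq C(I+K)$ for some $K\in\mathcal K$, and $Eee^\top\preceq CI$. Moreover $v_i\ge0$, and $\sup_{n,i}P(v_i\le\eta)\to0$ as $\eta\downarrow0$.

**Remark.** No Gaussian structure is needed here. Weak dependence with summable covariances is the case of constant $v$.

**A.3)** $y_i=F(x_i,\xi_i,\varepsilon_i)$, and the regressors are independent of $(\xi,\varepsilon)$. The function $F$ is fixed, and $x\mapsto F(x,\cdot,\cdot)$ is continuous into $L^4$. For each $x$ and almost every $u$, the variable $F(x,u,\varepsilon_1)$ has positive variance. Its mean is $G(x,u)$.

**A.4)** In Example 2, the $x_i$ are independent, and $x_i$ has an unknown density $f_i\ge c_0$ on $[0,1]^p$. On this cube the derivatives of $G(\cdot,u)$ of orders $0$ to $3p+1$ are continuous and bounded by $\bar G(u)$, where $\bar G\in L^2$.

**Remark.** A.3) covers (1) and Poisson counts with lognormal or gamma errors $v_i=\psi(\xi_i)$. The densities in A.4) may differ arbitrarily across locations. For example, $x_i$ may be any bounded spatial pattern plus independent standard normal noise.

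**Theorem 2.** (Consistency)

(a) Under A.1) and A.2), $\hat\beta-\beta=O_p(n^{-1/2})$.

(b) Under A.3) and A.4), $E|\hat\tau-\tau_n|^2\le C/n$ for all $n$, all locations and all $K\in\mathcal K$.

### 4.2 Normality and variance estimation

**Theorem 3.** (Normality)

(a) Assume A.1) and A.3), with $F\ge0$ and $G(x,u)=e^{x^\top\beta}\psi(u)$ for some unknown $\psi>0$. For every fixed $\lambda\ne0$,
$$\frac{\sqrt n\,\lambda^\top(\hat\beta-\beta)}{(\lambda^\top\widehat{AV}\lambda)^{1/2}}\Rightarrow N(0,1).$$

(b) Assume A.3) and A.4). There are random matrices $V_n$, with $V_n$ and $V_n^{-1}$ bounded in probability, such that $\sqrt n\,V_n^{-1/2}(\hat\tau-\tau_n)\Rightarrow N(0,I_p)$.

(c) Suppose further in (b) that $G(x,u)=G_0(x^\top\beta,u)$, where $G_0$ is unknown and has a positive derivative in its first argument, and that $\beta_1\ne0$. Then
$$\widehat{se}=O_p(n^{-1/2}),\qquad(\hat\theta-\theta)/\widehat{se}\Rightarrow N(0,1).$$

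The asymptotic variances may remain random, and the studentization in (a) and (c) removes this randomness. We do not give an estimator of the whole matrix $V_n$ in (b), and we do not claim that the variances are the smallest possible.

### 4.3 Sharpness

On the lattice $\{1,\dots,N\}^d$, write $i\sim i'$ for nearest neighbors. Let $\lambda_n$ be the smallest eigenvalue of $n^{-1}\sum_{i\sim i'}(x_i-x_{i'})(x_i-x_{i'})^\top$.

**Theorem 4.** In (a) and (b), let the locations form this lattice and let the regressors be bounded.

(a) If $\liminf\lambda_n>0$, the rank condition in A.1) holds for some fixed $L$ and every shift.

(b) If $\liminf\lambda_n=0$, no estimator is $\sqrt n$-consistent uniformly over $K\in\mathcal K$ and $\beta$ in an open set. This holds even if the $y_i$ are known to be independent Poisson given $\xi$, with means $\exp(x_i^\top\beta+\xi_i)$.

(c) In (1) with $K\equiv1$, any two parameter values with $\rho\in(0,1)$ and the same $\beta/\sqrt{1-\rho}$ give mutually contiguous laws.

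Part (a) covers all bounded stationary ergodic regressors, however persistent, unless a linear combination of them is constant. Part (c) explains the targets in Example 2. The Probit intercept, the length of $\beta$ and the population effect $E\tau_n$ have no uniformly consistent estimators.

Two examples show why trends are removed. Take $d=2$, $N$ a power of two, $2\times2$ groups, $\beta=0$, and Poisson counts with $v_i=e^{\xi_i-1/2}$.

*A nonsingular exchangeable working correlation loses the rate.* Let $K(s,t)=(1+|s-t|^2)^{-1/2}$ in lattice units. Let $x=x'+x''$, where $x'$ is the $\pm1$ checkerboard and $x''$ is $\pm1$ on the two halves of the square. With working correlation $\varrho\in(-1/3,1)$, the slope quasi-score has weights $x'/(1-\varrho)+x''/(1+3\varrho)$. The pooled estimator is the case $\varrho=0$. Theorem 1 gives $x'^\top Kx'=O(n)$, while a Riemann sum gives $x''^\top Kx''\asymp N^3$. Since $\operatorname{Cov}(y)\succeq K$, the quasi-score has variance at least of order $n^{3/2}$.

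*Group fixed effects are not enough for inference.* Let $K(s,t)=\exp(-|s-t|^2/N^2)$, and let $x=\pm1$ alternate between columns, so that its group means vanish. Then $n^{-1/2}\sum_ix_iv_i$ converges in law to $\pm\frac12\int\partial_1v$, with $v$ rescaled to the unit square. This component contributes only $O_p(m/n)$ to $\hat V$, so the variance estimator misses it.

## 5 Appendix

### 5.1 Some useful lemmas

Put $\kappa=1-1/(2d)$. Given $\ell\in(0,\infty]$, let $\delta$ be the largest of $1,\frac12,\frac14,\dots$ not exceeding $\ell$. Let $Q$ range over the dyadic cubes of side $\delta$, and let $N_Q$ be the number of observations in $Q$.

Write $g\subset Q$ if all locations of $g$ lie in $Q$. Let $g^+$ be the group one level higher that contains $g$. Let $\delta_g$ be the side of the smallest dyadic cube containing $g$, with $\delta_g=0$ if its locations coincide. For $g\subset Q$, put $\omega_g=(\delta_{g^+}/\delta)^q$ if $g^+$ exists and $g^+\subset Q$, and $\omega_g=1$ otherwise. Define
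$$D_{Qj}(c)=\sum_{g\subset Q\text{ of level }j}\omega_g\iota_g(c),\qquad D_Q(c)=\sum_jD_{Qj}(c).$$

**Lemma 1.** The following hold, also when $q$ is replaced throughout by any positive integer.

(a) Among the groups $g\subset Q$ of one level, the $k$th largest $\omega_g$ is at most $Ck^{-q/d}$.

(b) Suppose a kernel $A$ satisfies, for all multi-indices of orders $|\alpha|,|\alpha'|\le q$,
$$|\partial_s^\alpha\partial_t^{\alpha'}A(s,t)|\le\delta^{-|\alpha|-|\alpha'|}w(s)w(t)\,e^{-|s-t|^2/(4\ell^2)}. \tag{2}$$
Then $|c^\top Ac|\le C\sum_Qw_Q^2D_Q(c)^2$, where $w_Q=\sup_Qw$.

*Proof.* (a) The observations in $Q$ are consecutive, so at most two groups of a given level lie partly in $Q$. If $Q'$ is the smallest dyadic cube containing a group, that group contains two consecutive observations from different children of $Q'$. There are fewer than $2^d$ such pairs. Since $Q$ has at most $2^{ld+1}$ dyadic subcubes of side at least $2^{-l}\delta$, at most $C2^{ld}$ groups of the level have $\omega_g\ge2^{-lq}$.

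(b) Let $f$ satisfy $\delta^{|\alpha|}|\partial^\alpha f|\le1$ on $Q$ for $|\alpha|\le q$. For $g\subset Q$, let $\pi_g\in\mathcal P$ be the Taylor polynomial of $f$ at a location of $g$. Put $\pi_g=0$ for all other groups, and for the missing group above level $J$. Telescoping over the levels gives
$$\sum_{s_i\in Q}c_if(s_i)=\sum_{g\subset Q}\ \sum_{i\in g}c_i(\pi_g-\pi_{g^+})(s_i).$$
By Taylor's theorem, $|\pi_g-\pi_{g^+}|\le C\omega_g$ at the locations of $g$. The sum is therefore at most $CD_Q(c)$ in absolute value. Applying this in each variable,
$$|c^\top Ac|\le C\sum_{Q,Q'}w_QD_Q(c)\,w_{Q'}D_{Q'}(c)\,e^{-\operatorname{dist}(Q,Q')^2/(4\ell^2)}.$$
Either $\ell<2\delta$ or there is only one cube. The matrix of exponentials thus has bounded row sums, which proves (b). ∎

Our choice of $q$ has $q/d>1/2+1/(8d)$. Part (a) gives $\sum\omega_g^2\le C$ and $(\sum\omega_g^{4/3})^3\le CN_Q^\kappa$ at each level. By Hölder's inequality,
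$$\sum_QD_{Qj}(c)^2\le CI_j(c)^2,\qquad D_{Qj}(c)^4\le C2^{3j}N_Q^\kappa\sum_{s_i\in Q}c_i^4. \tag{3}$$

Put $T=\log n$. For $\ell<\infty$, let $\mathcal S_\ell$ be the set of $z\in\mathbb R^d$ that lie within distance $T\ell$ of locations from two different batches. Put $w_\ell(s)=\exp\{-\operatorname{dist}(s,\mathcal S_\ell)^2/(2\ell^2)\}$ and $w_\infty=1$.

**Lemma 2.** With $w=w_\ell$, the quantity $\Delta_n=n^{-1}\int\sum_Qw_QN_Q^\kappa\,\mu(d\ell)$ satisfies $E_U\Delta_n\to0$.

*Proof.* We bound the integrand uniformly in $\ell$. Let $R$ be a power of two of order $m^{1/(2d)}$. By Hölder's inequality, any collection of at most $R^dn/m$ cubes has
$$\sum N_Q^\kappa\le n(R^d/m)^{1-\kappa}=o(n).$$
This settles the case $R\delta\ge1$.

Otherwise $\ell<2\delta$. Cubes at distance at least $T\ell$ from $\mathcal S_\ell$ contribute at most $ne^{-T^2/2}$. Every other cube $Q$ is within $4T\delta$ of two locations from different batches. Let $Q^*$ be its dyadic ancestor of side $R\delta$.

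If both locations lie in $Q^*$, then $Q^*$ contains two consecutive observations from different batches. There are at most $n/m$ such $Q^*$, hence at most $R^dn/m$ such $Q$.

If not, every location in $Q$ is within $CT\delta$ of the boundary of the grid of side $R\delta$. Each shifted location is uniform modulo $R\delta$, so the expected number of such locations is at most $CnT/R=o(n)$. Finally, $N_Q^\kappa\le N_Q$. ∎

**Lemma 3.** Under A.4), $E\,\Omega(\hat\alpha)\le C$ for all locations and every shift.

*Proof.* It suffices to construct weights $\alpha$ with $E\,\Omega(\alpha)\le C$. They may depend on the unknown $f_i$. We treat one coordinate at a time.

*Carriers.* Every nonempty set of observations has a subset of size at most $\nu$, a *spanner*, with the following property. As a functional on $\mathcal P$, evaluation at any location of the set is a linear combination of evaluations at the spanner, with coefficients in $[-1,1]$. To see this, choose among the evaluations a basis of their span of maximal volume, and use Cramer's rule.

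From each group of level $j$, successively remove $\lceil2^{3j/4}\rceil$ spanners, each a spanner of what remains, stopping if nothing remains. Do this separately for each level. Call the removed observations *carriers of level $j$*.

Suppose $i$ is not such a carrier. Averaging its representations gives coefficients $\lambda^j_{il}$ on the carriers $l$ of its group, with
$$|\lambda^j_{il}|\le2^{-3j/4},\qquad\sum_l|\lambda^j_{il}|\le\nu .$$
Writing $\mathbf 1_i$ for the $i$th unit vector, $d^j_i=\mathbf 1_i-\sum_l\lambda^j_{il}\mathbf 1_l$ is balanced on all groups of level at least $j$. For $j>J$ put $\lambda^j_{il}=0$.

The *rank* of $i$ is the highest level at which it is a carrier. Every observation is a carrier of level zero. At most $Cn2^{-j/4}$ observations have rank at least $j$.

*The weights.* For $k\le n$, let $j_k=j_0+\lceil8\log_2k\rceil$, with $j_0$ a constant chosen below. Put $j(i,k)=\max\{\operatorname{rank}(i)+1,\,j_k\}$. Process the observations in order of increasing rank, and define
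$$u_{lk}=-\sum_i\lambda_{il}^{j(i,k)}\zeta_{ik},\qquad\alpha_l=\frac{-2\nabla\chi(x_l)+\sum_{k\le n}u_{lk}b_k(x_l)}{f_l(x_l)},\qquad\zeta_{lk}=\alpha_lb_k(x_l)-r_k-u_{lk},$$
with $\alpha_l=0$ if $x_l$ is outside the cube. Only observations of lower rank than $l$ enter $u_{lk}$, so the recursion is well defined. By orthonormality of the $b_k$, the $\zeta_{lk}$ are martingale differences in the processing order.

The $b_k$ are uniformly bounded, so $\|\zeta_{ik}\|_{L^4}\le C\|\alpha_i\|_{L^4}$. Also
$$\sum_i(\lambda_{il}^{j(i,k)})^2\le\sum_{j\ge j_k}2^j2^{-3j/2}\le C2^{-j_k/2}.$$
Burkholder's inequality now gives
$$\|\alpha_l\|_{L^4}\le C+C\sum_k2^{-j_k/4}\max_{i\text{ before }l}\|\alpha_i\|_{L^4}.$$
Choose $j_0$ so that $C\sum_k2^{-j_k/4}\le1/2$. By induction, $\|\alpha_l\|_{L^4}\le2C$ for all $l$.

*The imbalance.* By construction, $c_k=\sum_i\zeta_{ik}d_i^{j(i,k)}$. The coefficient functions of a spanner of $g$ are at most $\nu$ polynomials $\pi_a\in\mathcal P$, bounded by one on $g$. They satisfy $\iota_g(c)\le\sum_a|\sum_{i\in g}c_i\pi_a(s_i)|$. Orthogonality of the martingale differences therefore gives
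$$EI_j(c_k)^2\le C\sum_iI_j\big(d_i^{j(i,k)}\big)^2\le C\,\#\{i:j(i,k)>j\}\le Cnk^22^{-j/4}.$$
For the last step, use the bound on ranks when $j\ge j_k$, and $2^{j_k/4}\le Ck^2$ when $j<j_k$. Summing against $k^{-4}2^{j/8}$ proves the lemma. ∎

We also use standard facts about Gaussian spaces (Janson, 1997). Let $h_r$ be the orthonormal Hermite polynomials. Let $\mathcal G$ be generated by a subspace of the Gaussian space, and let $K_0$ be the covariance of $E(\xi\mid\mathcal G)$. Then
$$E\big[E\{h_r(\xi_i)\mid\mathcal G\}\,E\{h_{r'}(\xi_l)\mid\mathcal G\}\big]=1[r=r']\,K_0(s_i,s_l)^r. \tag{4}$$
Moreover, a polynomial $Y$ of degree $r$ in Gaussian variables has $EY^4\le9^r(EY^2)^2$.

### 5.2 Proof of Theorem 1

The kernel $\exp(-|s-t|^2/\ell^2)$ satisfies (2) with $w=1$, up to a factor depending only on $d$. By Lemma 1(b), Minkowski's inequality and (3), its quadratic form is at most $C\{\sum_jI_j(c)\}^2$. Integrating over $\mu$ gives the first bound.

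If $\psi=\sum_r\hat\psi_rh_r$, then $E\psi(\xi_i)\psi(\xi_l)=\sum_r\hat\psi_r^2K(s_i,s_l)^r$. This is $\|\psi\|^2$ times a member of $\mathcal K$, which gives the second bound. For the last claim, use $I_j(c)\le2^{j/2}|c|$ when $2^j<L$, and $I_j(c)=0$ otherwise. ∎

We record one variant. Suppose $c$ has bounded entries and sums to zero on each group of a fixed level. Lemma 1 with $q=1$ gives $D_Q(c)\le CN_Q^\kappa$. Since $1\le2\kappa<2$,
$$c^\top Kc\le Cn^{2\kappa}=o(n^2). \tag{5}$$

### 5.3 Proof of Theorem 2

(a) Put $z_i=y_ie^{-x_i^\top\beta}=v_i+e_i\ge0$. By A.2), $n^{-1}\sum_iz_i=O_p(1)$. Let $A_i$ be bounded matrices, nonrandom given $U$, with group means $\bar A_i$. By A.2) and (5),
$$\frac1n\sum_iA_iz_i=\frac1n\sum_i\bar A_iv_i+o_p(1). \tag{6}$$
Suppose the $\bar A_i$ are positive semidefinite and $n^{-1}\sum_i\bar A_i\succeq c_0I$. The leading term in (6) is then at least
$$\eta\big(c_0-Cn^{-1}\#\{i:v_i\le\eta\}\big)I.$$
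By Markov's inequality, its inverse is $O_p(1)$.

*First step.* Divide the criterion by $n$. Its gradient at $\beta$ has the form (6) with $\bar A_i=0$, so it is $o_p(1)$. On the unit ball around $\beta$, its Hessian is at least a constant times
$$n^{-1}\sum_i(x_i-\bar x_{g(i)})(x_i-\bar x_{g(i)})^\top z_i.$$
This matrix has an $O_p(1)$ inverse by A.1) and (6). Convexity gives $\check\beta\to_p\beta$.

*Second step.* Let $H(b)=n^{-1}\sum_ia_ix_i^\top y_ie^{-x_i^\top b}$ and $H=H(\beta)$. The group sums of $a_ix_i^\top$ are $X_g^\top(P_gW_gP_g)^+X_g$, so $H^{-1}=O_p(1)$ by (6). Near $\beta$ we have $|H(b)-H|\le C|b-\beta|\,n^{-1}\sum_iz_i$. The weights $a$ are balanced, so Theorem 1 and A.2) give $S(\beta)=O_p(\sqrt n)$.

It follows that, with probability as close to one as we wish, $b\mapsto b+H^{-1}S(b)/n$ is a contraction of a fixed small ball around $\beta$ into itself. Its fixed point is the only root of $S$ in that ball, and is within $O_p(n^{-1/2})$ of $\beta$. Since $\check\beta$ is consistent, this root is $\hat\beta$. Hence
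$$\sqrt n(\hat\beta-\beta)=H^{-1}S(\beta)/\sqrt n+o_p(1)=O_p(1). \tag{7}$$

(b) The function $\chi G(\cdot,u)$ extends periodically with $3p+1$ continuous derivatives. Therefore
$$\chi(x)G(x,u)=\sum_kb_k(x)\psi_k(u),\qquad|\psi_k(u)|\le C\bar G(u)k^{-3-1/p}.$$
Integration by parts gives $\tau(u)=\sum_kr_k\psi_k(u)$. With $e_i=y_i-G(x_i,\xi_i)$ and $c_{ik}$ evaluated at $\hat\alpha$,
$$a_iy_i-\tau(\xi_i)=a_ie_i+\sum_kc_{ik}\psi_k(\xi_i). \tag{8}$$
Put $A=1+\Omega(\hat\alpha)$. For all $j$ and $k$,
$$\sum_i|a_i|^4+\sum_i|c_{ik}|^4\le CAn,\qquad I_j(c_k)\le Ck^2\sqrt{An}\,2^{-j/16}. \tag{9}$$
For $k\le n$ the second bound comes from the definition of $\Omega$. For $k>n$ it follows from $I_j(c_k)\le2^{j/2}|c_k|$.

The $e_i$ are uncorrelated, and $\sum_kk^2\|\psi_k\|<\infty$. By Theorem 1, the sum of (8) over $i$ has second moment at most $CAn$ given $(X,U)$. Lemma 3 completes the proof. ∎

### 5.4 Proof of Theorem 3

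Both examples rest on the following limit theorem.

**Proposition 1.** Fix a sequence of shifts with $\Delta_n\to0$. Let $Z_i=a_ie_i+\sum_kc_{ik}\psi_k(\xi_i)$, with nonrandom weights in $\mathbb R^p$. Suppose that:

(i) $e_i=F_i(\xi_i,\varepsilon_i)$ and $E(e_i\mid\xi)=0$, with the $F_i$ in a fixed compact subset of $L^4$. The variances $\sigma_i^2=E(e_i^2\mid\xi)$ satisfy $\sup_{n,i}P(\sigma_i^2\le\eta)\to0$ as $\eta\downarrow0$.

(ii) $\sum_i|a_i|^4\le Cn$ and $\sum_ia_ia_i^\top\succeq c_0nI$.

(iii) $\sum_i|c_{ik}|^4\le A_k^4n$ and $I_j(c_k)\le A_k\sqrt n\,2^{-j/16}$, where $A_k$ and $\psi_k$ do not depend on $n$, and $\sum_kA_k\|\psi_k\|<\infty$.

Then there are $\sigma$-fields $\mathcal G$ and $\mathcal G$-measurable matrices $V_n$, with $V_n$ and $V_n^{-1}$ bounded in probability, such that:

1. the conditional law of $(nV_n)^{-1/2}\sum_iZ_i$ given $\mathcal G$ converges in probability to $N(0,I_p)$;
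2. $\hat V(Z)-V_n\to_p0$;
3. $n^{-1}\sum_i\{Y_i-E(Y_i\mid\mathcal G)\}\to_p0$ whenever the $Y_i$ are functions of $(\xi_i,\varepsilon_i)$ from a fixed compact subset of $L^2$.

#### Step 1: Splitting the field

Let $\phi_\ell(z)=\{4/(\pi\ell^2)\}^{d/4}e^{-2|z|^2/\ell^2}$. Then $\int\phi_\ell(s-z)\phi_\ell(t-z)\,dz=e^{-|s-t|^2/\ell^2}$, so we may represent the field as
$$\xi(s)=\mu(\{\infty\})^{1/2}\xi_\infty+\int_{\mathbb R^d\times(0,\infty)}\phi_\ell(s-z)\,\mathbb W(dz,d\ell).$$
Here $\mathbb W$ is Gaussian white noise with intensity $dz\,\mu(d\ell)$, and $\xi_\infty$ is an independent standard normal variable.

Let $\mathcal G$ be generated by $\xi_\infty$ and the noise on $\{(z,\ell):z\in\mathcal S_\ell\}$. Let $\mathcal F_B$ be generated by the $\varepsilon_i$ with $i\in B$, and by the noise at those $(z,\ell)$ for which $B$ is the only batch with a location within $T\ell$ of $z$. These $\sigma$-fields are mutually independent.

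For $i\in B$ and $Y_i=\sum_rh_r(\xi_i)f_r(\varepsilon_i)$, write $\tilde Y_i=E(Y_i\mid\mathcal G,\mathcal F_B)$. The conditioning includes all noise with $|z-s_i|\le T\ell$, so $\rho_i=\operatorname{Var}\tilde\xi_i\ge1-Ce^{-T^2}$. By (4),
$$E(Y_i-\tilde Y_i)^2=\sum_r(1-\rho_i^r)\|f_r\|^2. \tag{10}$$
This tends to zero uniformly on compact subsets of $L^2$. Given $\mathcal G$, the $\tilde Y_i$ from different batches are independent. As $m=o(n)$, claim 3 follows.

#### Step 2: Approximation by conditionally independent batches

For a family $Y=(Y_B)$ define
$$\|Y\|_*^2=E\Big|\sum_BY_B\Big|^2+\sum_BE|Y_B|^2,\qquad Y_B^\circ=E(Y_B\mid\mathcal G,\mathcal F_B)-E(Y_B\mid\mathcal G).$$
Given $\mathcal G$, the $Y_B^\circ$ are independent and centered. Hence $\|Y^\circ\|_*\le\sqrt2\,\|Y\|_*$. We claim that the batch sums of $Z$ satisfy
$$\|Z-Z^\circ\|_*=o(\sqrt n). \tag{11}$$

For the term $a_ie_i$ this follows from (10), because $E(e_i\mid\mathcal G)=0$ and the $e_i-\tilde e_i$ are uncorrelated.

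For the other terms, let $c$ be a coordinate of $c_k$, and let $c^B$ equal $c$ on $B$ and zero elsewhere. A polynomial bounded by one on a group containing $B$ is bounded by one on $B$. Therefore
$$\sum_BI_j(c^B)^2\le I_{\min(j,j^*)}(c)^2. \tag{12}$$
Since $J2^{-j^*/16}\to0$, Theorem 1 and Minkowski's inequality show that the batch sums of $c_i\psi(\xi_i)$ have $\|\cdot\|_*$ at most $CA_k\|\psi\|\sqrt n$. We may therefore truncate both the sum over $k$ and the Hermite expansions, with an error that is an arbitrarily small multiple of $\sqrt n$. It remains to prove (11) for one term $c_ih_r(\xi_i)$.

For $r=0$, the squared norm is at most $I_J(c)^2+I_{j^*}(c)^2=o(n)$.

For $r\ge1$, the error (10) is at most $Cre^{-T^2}$, which is smaller than any power of $1/n$. So only $E\{h_r(\xi_i)\mid\mathcal G\}$ matters. By (4), we must show that
$$c^\top K_0^rc+\sum_B(c^B)^\top K_0^rc^B=o(n), \tag{13}$$
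where the power is entrywise. Here $K_0=\int k_\ell\,\mu(d\ell)$, with $k_\infty=1$ and
$$k_\ell(s,t)=\int_{\mathcal S_\ell}\phi_\ell(s-z)\phi_\ell(t-z)\,dz .$$

We have $|\partial^\alpha\phi_\ell(z)|\le C\ell^{-d/2-|\alpha|}e^{-3|z|^2/(2\ell^2)}$. Split each exponential into three equal factors. The first pair of factors is at most $w_\ell(s)w_\ell(t)$ on $\mathcal S_\ell$. The second is at most $e^{-|s-t|^2/(4\ell^2)}$. The third has integral at most $C\ell^d$. Thus $k_\ell$ satisfies (2) with $w=w_\ell$, up to a constant.

By Leibniz's rule, the same holds for $k_{\ell_1}\cdots k_{\ell_r}$ with $\ell=\min_a\ell_a$ and a constant depending on $r$. Under $\mu^{\otimes r}$, the law of this minimum is at most $r\mu$. Lemma 1 therefore bounds the left side of (13) by
$$C_r\int\sum_Qw_Q^2\Big\{D_Q(c)^2+\sum_BD_Q(c^B)^2\Big\}\,\mu(d\ell).$$

Take the square root, and use Minkowski's inequality to separate the levels. Fix $j'$. By (3) and (12), the levels above $j'$ contribute at most $C\sqrt n\{2^{-j'/16}+o(1)\}$. For $j\le j'$ and large $n$, we have $\sum_BD_{Qj}(c^B)=D_{Qj}(c)$. The second bound in (3) and the Cauchy–Schwarz inequality give
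$$\int\sum_Qw_Q^2D_{Qj}(c)^2\,\mu(d\ell)\le C_j(n\Delta_n)^{1/2}\Big(\sum_ic_i^4\Big)^{1/2}=o(n).$$
Letting $n\to\infty$ and then $j'\to\infty$ proves (13), and hence (11).

#### Step 3: Central limit theorem

Put $V_n=n^{-1}\sum_BE(Z_B^\circ Z_B^{\circ\top}\mid\mathcal G)$. Its trace has bounded expectation by Step 2.

*Lower bound.* Given the Gaussian noise, the $\tilde e_i$ are independent and centered. With (10), this gives
$$V_n\succeq E(\Sigma_n\mid\mathcal G)-o_p(1)I,\qquad\Sigma_n=\frac1n\sum_ia_ia_i^\top\sigma_i^2 .$$
Now $\Sigma_n\succeq\eta\{c_0-n^{-1}\sum_i|a_i|^21[\sigma_i^2\le\eta]\}I$. By (i), for each $\epsilon>0$ there is $\eta>0$ such that the event $\Sigma_n\succeq\eta c_0I/2$ has probability at least $1-\epsilon$. With probability at least $1-2\epsilon$, its conditional probability given $\mathcal G$ is at least $1/2$. Hence $V_n^{-1}=O_p(1)$.

*Lindeberg's condition.* Given $\eta>0$, write $Z=Z'+Z''$, where $Z'$ consists of $a_ie_i$ and finitely many Hermite terms, and $\|Z''\|_*\le\eta\sqrt n$. Conditional independence of the $e_i$ gives
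$$\sum_BE\Big|\sum_{i\in B}a_ie_i\Big|^4\le Cm\sum_i|a_i|^4=o(n^2).$$
For a Hermite term, $|c^B|\le C(mn)^{1/4}$, and so for each fixed $j'$,
$$\sum_jI_j(c^B)\le C2^{j'/2}(mn)^{1/4}+C\sqrt n\{2^{-j'/16}+o(1)\}.$$
By Theorem 1, the second moments of its batch sums are uniformly $o(n)$. Their total is $O(n)$. The fourth moment bound for Gaussian polynomials then gives $\sum_BE|Z_B'^\circ|^4=o(n^2)$. Consequently, for every $\epsilon>0$,
$$\frac1n\sum_BE|Z_B^\circ|^21\big[|Z_B^\circ|>2\epsilon\sqrt n\big]\le\frac4{\epsilon^2n^2}\sum_BE|Z_B'^\circ|^4+\frac4n\sum_BE|Z_B''^\circ|^2\le o(1)+4\eta^2 .$$
As $\eta$ is arbitrary, Lindeberg's condition holds conditionally on $\mathcal G$, in probability. This proves claim 1 for $Z^\circ$.

*Variance estimation.* Truncate $|Z_B^\circ|$ at $2\epsilon\sqrt n$ in $n^{-1}\sum_BZ_B^\circ Z_B^{\circ\top}$. The truncated sum differs from its conditional mean by a term with second moment $O(\epsilon^2)$. The remainder tends to zero in $L^1$. This proves claim 2 for $Z^\circ$. By (11), both claims carry over to $Z$, and Proposition 1 is proved. ∎

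#### Step 4: The two estimators

Condition on $(X,U)$. By Lemma 2, $\Delta_n$ is below a deterministic null sequence with probability tending to one. We check below that (ii) and (iii) hold with fixed constants on events of probability arbitrarily close to one. Proposition 1 applies to every sequence of values of $(X,U)$ in these events, so its conclusions hold unconditionally.

Condition (i) follows from A.3), since only regressors in a compact set have nonzero weight. Indeed, the conditional variance is continuous in $x$ as an element of $L^1$ and is almost surely positive for each $x$. Compactness then gives the required uniformity.

(a) Take $Z_i=a_iz_i$, where $z_i=\psi(\xi_i)+e_i$. Conditions (ii) and (iii) hold by A.1), because $a$ is bounded and balanced on groups of fixed size. By Theorem 2(a),
$$\sum_B|\hat Z_B-Z_B|^2\le C|\hat\beta-\beta|^2\,m\sum_iz_i^2=O_p(m)=o_p(n)$$
with probability tending to one. Hence $\hat V(\hat Z)-V_n\to_p0$. By claim 3, $\hat H=E(H\mid\mathcal G)+o_p(1)$. The vector $E(H\mid\mathcal G)^{-\top}\lambda$ is $\mathcal G$-measurable, so (7) and claim 1 give the result.

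(b) Take $Z_i$ to be (8). Lemma 3 and (9) give (iii) with $A_k=Ck^2$, and the first part of (ii). For the second part, repeat the expansion (8) with $G$ replaced by a coordinate of $x$. Since $|\sum_ic_{ik}|\le I_J(c_k)$, this yields $n^{-1}\sum_ia_ix_i^\top\to_pI_p$. The $x_i$ with $a_i\ne0$ are bounded, so the Cauchy–Schwarz inequality gives (ii). Claim 1 is the assertion.

(c) Here $\tau(u)=\Gamma(u)\beta$ for some $\Gamma>0$ in $L^2$. By Markov's inequality, $n^{-1}\sum_i\Gamma(\xi_i)$ and its inverse are $O_p(1)$. Theorem 2(b) then gives $1/\hat\tau_1=O_p(1)$ and $\hat\theta-\theta=O_p(n^{-1/2})$. It also shows that $\hat\tau_1$ has the sign of $\beta_1$ with probability tending to one.

Put $\lambda=(-\theta,1,0,\dots,0)^\top$. Then $\lambda^\top\tau(u)=0$, so
$$\lambda^\top Z_i=(a_{i2}-\theta a_{i1})y_i,\qquad n\hat\tau_1(\hat\theta-\theta)=\sum_i\lambda^\top Z_i .$$
Replacing $\theta$ by $\hat\theta$ changes the batch sums by amounts whose squares add up to at most $(\hat\theta-\theta)^2m\sum_i|a_iy_i|^2=O_p(m)$. Therefore $n\hat\tau_1^2\,\widehat{se}^2=\lambda^\top V_n\lambda+o_p(1)$ by claim 2. Claim 1 finishes the proof. ∎

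### 5.5 Proof of Theorem 4

(a) Let $u=X\lambda$ with $|\lambda|=1$, and let $P$ be block diagonal with blocks $P_g$. Then $\pi=u-Pu$ is a polynomial on each group, and $|\pi|^2\le Cn$.

Fix an integer $R\ge q$, and take the dyadic cubes whose side is at least $R$ and less than $2R$ lattice spacings. The locations in each cube form a box. Call the box *good* if it has at least $R$ points in each direction and lies in one group. At most $n/L$ boxes meet two groups. Thus all but $Cn(1/R+R/N+R^d/L)$ neighbor pairs lie inside good boxes.

On a good box, equivalence of norms on $\mathcal P$ gives $\sum_{i\sim i'}(\pi_i-\pi_{i'})^2\le CR^{-2}\sum_i\pi_i^2$. Hence
$$n\lambda_n\le\sum_{i\sim i'}(u_i-u_{i'})^2\le C|Pu|^2+Cn(1/R+R/N+R^d/L).$$
Choosing $R$ and then $L$ large gives $|Pu|^2\ge c_0n$ for all large $n$.

(b) Along a subsequence there are unit vectors $\lambda$ such that $u=X\lambda$ has $\sum_{i\sim i'}(u_i-u_{i'})^2=o(n)$. This remains true when $u$ is extended by zero to $\mathbb Z^d$.

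Fix $\ell$ in lattice units. Let $K(s,t)=e^{-|s-t|^2/\ell^2}$, $\Lambda=\sum_{h\in\mathbb Z^d}K(0,h)$ and $f=Ku/\Lambda$. Then $f$ is a fixed weighted average of translates of $u$, so $|u-f|^2=o(n)$.

Compare $\beta$ with $\beta+t\lambda$, where $t=M/\sqrt n$. Under the second value, the log means are $x_i^\top\beta+\xi_i^*+t(u_i-f_i)$, with $\xi^*\sim N(tf,K)$. By the chain rule, the Kullback–Leibler divergence between the two laws of the data is at most
$$\tfrac12t^2f^\top K^{-1}f+Ct^2|u-f|^2\le CM^2/\Lambda+o(1).$$
Here we used $f^\top K^{-1}f=u^\top Ku/\Lambda^2\le|u|^2/\Lambda$.

For any $M$, this bound can be made arbitrarily small by taking $\ell$ large. By Pinsker's inequality, every estimator then errs by at least $M/(2\sqrt n)$ with probability at least $1/3$ at one of the two values.

(c) The responses are
$$y_i=1[\zeta+x_i^\top\beta/\sqrt{1-\rho}+\Phi^{-1}(\varepsilon_i)>0],\qquad\zeta=(\beta_0+\sqrt\rho\,\xi_1)/\sqrt{1-\rho}.$$
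Their law given $\zeta$ is the same at both parameter values. The two laws of $\zeta$ are nondegenerate normal and do not depend on $n$. Hence the laws of the data are mutually contiguous. ∎
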